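# Uncertain Evidence, Reliability, and the Necessity of Backsliding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can an agent who never accepts a datum with certainty be guaranteed to converge to the truth? This paper answers the question, for binary data, for every continuous rule of probability kinematics that leaves each new datum more probable than not. A rule *backslides* if it sometimes lowers the probability of the very datum it receives, contrary to the Darwiche–Pearl postulates. A rule that never backslides cannot settle any nontrivial question on all data streams. A rule that backslides anywhere, by any amount, is inductively complete: for each problem that is solvable in the limit, some prior leads it to certainty in the correct theory, and in every past datum as well. In particular, Jeffrey's rule is complete even if each datum is seen only once and is given probability 0.51. If nature chooses the confidence in each datum from an interval, Jeffrey's rule is complete exactly when the greatest odds are less than the cube of the least.

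## 0.1 Introduction

The Bayesian convergence theorems concern agents who become certain of their evidence. Jeffrey (1965) argued that observation need not deliver certainty, and he showed how to propagate a change in the probability of a datum through one's other opinions. That leaves open how the new probability of the datum should depend on the old one. The proposals have mostly been compared on grounds of coherence and commutativity (Field 1978; Garber 1980; Wagner 2002). One would also like to know which of them can find the truth.

Kelly (1999) asked the corresponding question about operators on ordinal plausibility rankings. He called an operator *complete* if it can solve every solvable inductive problem when started in a suitable state, and he discovered that several operators can be made to remember the past or to predict the future, but not both. He called this *inductive amnesia*. Along the way he drew attention to a peculiarity of Spohn's (1988) ordinal version of Jeffrey's rule: a possibility may gain plausibility by being refuted. The "ratchet" of Darwiche and Pearl (1997) prevents such backsliding, and their postulates prohibit it. Kelly, too, treated it as a defect, and designed his positive construction for Spohn's operator so that it would never occur.

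This paper shows that, for real-valued probability, backsliding is exactly what reliability requires. Among continuous rules that leave each datum probable but uncertain, there are just two cases. Those that obey the prohibition can be guaranteed to settle nothing, unless some data streams are excluded in advance. Those that violate it can simulate any inductive method whatever. They can even become certain, in the limit, of every datum they have received, although no datum is repeated and nature is free to choose all later data so as to mislead them.

Subsequent work on Kelly's program has concentrated on qualitative revision. Conditioning and lexicographic revision are universal learning methods, and minimal revision is not (Baltag, Gierasimczuk and Smets 2016, 2019; Baccini et al. 2025). Both of the successful operators give the evidence absolute priority. On the probabilistic side, Skyrms (1996) derives convergence of opinion under uncertain evidence from a martingale condition. Huttegger (2015) extends merging of opinions to a class of Jeffrey shifts, and Stewart and Nielsen (2019) obtain convergence to a maximally informed opinion, which they offer as a weak analogue of convergence to the truth. Caprio and Gong (2021) prove almost sure convergence when Jeffrey shifts follow the frequencies in a growing random sample. The question here is different. The limit must be certainty in the correct answer, it must be reached on every admissible data stream, and the aim is to classify the rules that can reach it.

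Two further results mark the boundaries of the main theorem. Inductive amnesia persists in the probabilistic setting, even for some complete rules. And when experience dictates the degree of confidence, there is a sharp limit on how much that degree may vary.

## 0.2 Credal States and Uncertain Evidence

Let $B=\{0,1\}^\omega$ be the set of data streams. Write $e|n$ for the first $n$ entries of $e$, write $[\sigma]$ for the set of streams extending the string $\sigma$, and let $[n,i]=\{x: x(n)=i\}$. If $e$ is the actual stream, the datum at stage $n$ is the true proposition $[n,e(n)]$.

A *world* is a pair $(y,x)\in\Omega=\omega\times B$, where $y$ is the index of a theory. As in ordinary statistical models, no theory is logically excluded by any observations. A *proposition* is a Borel subset of $\Omega$, and a subset of $B$ is identified with its product with $\omega$. A *credal state* is a countably additive probability measure on $\Omega$ that gives each $[n,i]$ positive probability. An initial credal state is a *prior*.

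**Definition 1 (updating rule)** *A rule is a function $c:(0,1)\to(0,1)$. On datum $E$, it takes state $P$ to*
$$c(s)\,P(\cdot\mid E)+(1-c(s))\,P(\cdot\mid \Omega-E),\qquad s=P(E).$$
*The rule is successful just in case $c(s)>1/2$ for all $s$.*

Success is the probabilistic counterpart of the requirement that new information be believed. Since $0<c(s)<1$, updating neither creates nor destroys null sets. Note also that the marginal on $B$ evolves by itself, so the theory coordinate can be deleted from any result that does not mention it.

## 0.3 Some Updating Rules

The *log odds* of a probability $s$ are $\log(s/(1-s))$. Let $\varphi$ express $c$ on this scale, so that a datum with log odds $t$ is given log odds $\varphi(t)$. Success says that $\varphi>0$.

**Definition 2 (four rules)** *Let $\alpha>0$.*

1. *The Jeffrey rule is $\varphi(t)=\alpha$.*
2. *The Field rule is $\varphi(t)=t+\alpha$.*
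3. *The minimal rule is $\varphi(t)=\max(t,\alpha)$.*
4. *The ratchet rule is $\varphi(t)=\max(t,0)+\alpha$.*

The Jeffrey rule gives each datum the same probability. The Field rule applies a fixed Bayes factor, so it is commutative, but it is not successful. The minimal rule raises the datum to a threshold if it is not already there. If log odds are read as differences of rank, the first and fourth formulas describe Kelly's Jeffrey and ratchet operators.

## 0.4 Iterated Updating as Inductive Inquiry

An *implementation* of $c$ is a pair $(\mu,c)$, where $\mu$ is a prior. Let $P^e_n$ be its state after the data $e|n$.

### 0.4.1 Problems and Questions

A *problem* is a pair $(K,a)$, where $K\subseteq B$ and $a:K\to\omega$ specifies the theory that is correct for each stream in $K$. The problem is *identifiable* just in case some function $\psi$ from strings to theories satisfies $\psi(e|n)=a(e)$ for each $e\in K$ and all but finitely many $n$ (Gold 1967; Kelly 1996).

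An *empirical question* is a countable Borel partition $\Theta$ of $B$, and $\Theta(e)$ is the cell containing $e$. The question is identifiable given $K$ just in case the problem of naming the true cell is identifiable.

As in Kelly's analysis, $K$ is the range of cases in which success is demanded. The prior may give weight to other streams, and to theories paired with streams for which they are incorrect.

### 0.4.2 Reliability and Completeness

**Definition 3** *The implementation $(\mu,c)$*

1. *solves $(K,a)$ just in case $P^e_n(y=a(e))\to1$ for each $e\in K$;*
2. *answers $\Theta$ given $K$ just in case $P^e_n(\Theta(e))\to1$ for each $e\in K$;*
3. *remembers $K$ just in case $P^e_n([e|j])\to1$ for each $e\in K$ and each fixed $j$;*
4. *projects $K$ just in case $P^e_n(x(k)=e(k)\text{ for all }k\ge n)\to1$ for each $e\in K$.*

A rule *can* do one of these things if some implementation of it does. Every problem that a rule can solve is identifiable, since $\psi$ may conjecture the theory, if any, whose probability exceeds $1/2$. A rule is *complete* just in case it can solve every identifiable problem.

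## 0.5 Backsliding

**Definition 4 (backsliding)** *Rule $c$ backslides just in case $c(s)<s$ for some $s$.*

A rule avoids backsliding exactly when possibilities satisfying the datum never lose probability relative to possibilities violating it. This is the probabilistic form of Darwiche and Pearl's postulates (C3) and (C4). The Field, minimal and ratchet rules satisfy it, with the following consequence.

**Proposition 1 (restrictiveness theorem)** *Let $(\mu,c)$ implement a rule that does not backslide, and let $H_0,H_1,\ldots$ be disjoint propositions. If for each $e\in B$ there is a $k(e)$ such that $P^e_n(H_{k(e)})\to1$, then $k(e)$ is the same for all $e$.*

Proof: In Appendix III. ⊣

The proof is a short diagonal argument in the manner of Putnam (1963). Without backsliding, the current state lies between its two possible successors, so nature can always keep a given probability from rising. Strict conditioning escapes the argument only by reaching certainty at a finite stage.

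The converse is the substantial part. One might expect a small violation of the prohibition to yield a small gain in learning power. In fact, any violation suffices to simulate an arbitrary method.

**Proposition 2 (simulation theorem)** *Let $c$ be continuous and successful, and suppose that it backslides. Let $g$ assign to each string $\sigma$ a pair $(k,\tau)$, where $k\in\omega$ and $\tau$ is a string of the same length as $\sigma$. Write $[g(\sigma)]=\{k\}\times[\tau]$. Then there are a prior $\mu$, positive on every nonempty open set, and stages $n_1<n_2<\cdots$, such that for all $e\in B$, all $j\geq1$, and all $n$ with $n_j\le n\le n_{j+1}$,*
$$P^e_n\big([g(e|(j-1))]\cup[g(e|j)]\big)\ \ge\ 1-5\cdot2^{-j}.$$

Proof: In Appendix II. ⊣

Here is the idea. The update at stage $n$ multiplies the state by a factor $\exp(\theta_n x(n))$ and renormalizes. The *weight* $\theta_n$ is never erased, so the state retains a trace of every datum. The task is to amplify these traces.

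For a backsliding rule, there are probabilities for the next outcome at which both possible data push the state in the same direction. By exploiting them, the prior can bring a chosen, initially negligible proposition to near certainty whatever is observed. This is "reasoning to a foregone conclusion", which countably additive conditioning excludes (Kadane, Schervish and Seidenfeld 1996). The proposition is chosen so that, given it, the next outcome is correlated with certain old ones. The next weight then depends on the old weights, and serves as a copy of them.

Each copy is corrupted by a new datum, which nature chooses and which may be as strong as the trace being copied. But continuity and success turn out to guarantee that copies can be made in which nature cannot cancel the difference between two histories (proposition 9). Repeated copying therefore drives the histories apart, until they can be decoded with negligible error. The data that arrive in the meantime are decoded in later rounds.

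## 0.6 The Main Result

**Proposition 3 (characterization of complete rules)** *Let $c$ be continuous and successful. The following are equivalent:*

1. *$c$ backslides.*
2. *$c$ is complete.*
3. *$c$ can solve some problem $(B,a)$ with $a$ nonconstant.*
4. *$c$ can remember $B$.*
5. *$c$ can answer $\Theta$ given $K$ whenever $\Theta$ is identifiable given $K$ and each cell of $\Theta$ has nonempty interior in $B$.*

*When these hold, each identifiable problem is solved by an implementation that also remembers $B$.*

Proof: In Appendix II. ⊣

| rule | backslides | can remember $B$ | complete |
|---|---|---|---|
| Field, any $\alpha$ | no | no | no |
| minimal, any $\alpha$ | no | no | no |
| ratchet, any $\alpha$ | no | no | no |
| Jeffrey, any $\alpha$ | yes | yes | yes |
| any continuous, successful $c$ with $\sup c<1$ | yes | yes | yes |

Figure 1: Propositions 1 and 3

Thus the weight accorded to the evidence is irrelevant to completeness. The Jeffrey rule with confidence $0.51$ is complete, while the ratchet fails however large $\alpha$ may be. Indeed, the ratchet becomes complete if it is weakened, by imposing any ceiling strictly between $1/2$ and $1$ on the probability it gives a new datum.

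Clauses 4 and 5 make no use of the theory coordinate. The condition on interiors in clause 5 says that each answer could be verified by some finite run of data. It cannot simply be omitted, for any rule. Suppose that $e\neq e'$ differ at finitely many places, and that $\{e\}$ and $\{e'\}$ are answers. To succeed on both streams, the prior must give both positive probability. Along $e$, the ratio of these probabilities is eventually constant, so $P^e_n(\{e\})$ does not tend to $1$.

Like other completeness theorems, proposition 3 concerns what a rule permits. The priors constructed are elaborate, and no useful rate of convergence is claimed. Nor does backsliding favor the truth by itself: proposition 2 also supplies a prior under which the agent becomes certain of the negation of each datum. The point is that a good prior exists if the rule backslides, and that none exists otherwise.

## 0.7 Inductive Amnesia

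Completeness does not remove the conflict between memory and prediction. Call $c$ *tame* if either $c(s)\geq s$ for all $s$ sufficiently near $1$, or $c(s)\le s$ for all $s$ sufficiently near $1$. All the rules in figure 1 are tame. Let $G^1$ consist of $0^\omega$ and the streams $0^n1^\omega$ for $n\ge0$. This is level one of Kelly's grue hierarchy.

**Proposition 4** *No implementation of a tame rule both remembers and projects $G^1$.*

Proof: In Appendix III. ⊣

Some tame rules can do either one. Alter the ratchet's $\varphi$ inside the interval $(\alpha,2\alpha)$, keeping it continuous and positive, so that $\varphi(t)<t$ somewhere. By proposition 3, the altered rule is complete and can remember $B$. Now start it with a prior that divides its mass equally between $0^\omega$ and $1^\omega$. The log odds are then always integer multiples of $\alpha$, so the alteration never comes into play. On an eventually constant stream, the log odds of the correct tail tend to infinity. So the rule can also project $G^1$, and it exhibits just the pattern that Kelly called inductive amnesia.

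## 0.8 Dropping Fixed Confidence

So far, the new probability of a datum has been a function of its old probability. In Jeffrey's own account it is supplied by experience, and it may vary with the conditions of observation.

Let $D\subseteq(0,\infty)$ be a nonempty compact set of *strengths*. Suppose that nature attaches to each datum a strength $z\in D$, and that the agent moves the log odds of the datum to $z$, preserving conditional probabilities as before. Call this *Jeffrey updating with range $D$*. To solve a problem, the agent must now converge on every stream in $K$, for every sequence of strengths.

**Proposition 5 (the threshold for variable confidence)** *Let $d=\min D$.*

1. *If some number in $(0,2d)$ is not a difference of two members of $D$, then Jeffrey updating with range $D$ is complete.*
2. *Otherwise, it solves no problem $(B,a)$ with $a$ nonconstant.*

*In particular, every finite range is complete. If confidence ranges over $[p,p']\subseteq(1/2,1)$, then completeness holds just in case*
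$$\frac{p'}{1-p'}<\left(\frac{p}{1-p}\right)^3.$$

Proof: In Appendices II and III. ⊣

For example, an agent whose confidence varies unpredictably between $0.6$ and $0.77$ can solve every identifiable problem. If it varies between $0.6$ and $0.78$, she cannot be guaranteed to learn even the value of the first datum. At the threshold, nature acquires enough freedom to cancel every attempt to copy a trace.

## 0.9 Conclusion

An agent who updates by probability kinematics, and who is guaranteed to settle a nontrivial question without background assumptions, must sometimes become certain of a datum or sometimes lower the probability of a datum on receiving it. For continuous, successful rules, the second concession is enough to recover the full power of identification in the limit. So the prohibition on backsliding, plausible as it is for a single update, is precisely what separates the restrictive rules from the complete ones.

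Several questions remain. I have not determined how quickly a backsliding agent can converge, or exactly which questions it can answer when some answers have empty interior. The proof of proposition 5.1 yields completeness but not memory, and the threshold for memory may be different. It would also be interesting to classify the rules when convergence to certainty is replaced by eventual passage of a fixed threshold.

## 0.10 Bibliography

E. Baccini, Z. Christoff, N. Gierasimczuk and R. Verbrugge (2025) "Who is Afraid of Minimal Revision?", arXiv:2511.22386.

A. Baltag, N. Gierasimczuk and S. Smets (2016) "On the Solvability of Inductive Problems: A Study in Epistemic Topology", arXiv:1606.07518.

A. Baltag, N. Gierasimczuk and S. Smets (2019) "Truth-Tracking by Belief Revision", *Studia Logica* 107: 917–947.

M. Caprio and R. Gong (2021) "Dynamic Precise and Imprecise Probability Kinematics", arXiv:2110.04382.

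A. Darwiche and J. Pearl (1997) "On the Logic of Iterated Belief Revision", *Artificial Intelligence* 89: 1–29.

H. Field (1978) "A Note on Jeffrey Conditionalization", *Philosophy of Science* 45: 361–367.

D. Garber (1980) "Field and Jeffrey Conditionalization", *Philosophy of Science* 47: 142–145.

E. M. Gold (1967) "Language Identification in the Limit", *Information and Control* 10: 447–474.

S. M. Huttegger (2015) "Merging of Opinions and Probability Kinematics", *Review of Symbolic Logic* 8: 611–648.

R. C. Jeffrey (1965) *The Logic of Decision*, New York: McGraw-Hill.

J. B. Kadane, M. J. Schervish and T. Seidenfeld (1996) "Reasoning to a Foregone Conclusion", *Journal of the American Statistical Association* 91: 1228–1235.

K. T. Kelly (1996) *The Logic of Reliable Inquiry*, New York: Oxford University Press.

K. T. Kelly (1999) "Iterated Belief Revision, Reliability, and Inductive Amnesia", *Erkenntnis* 50: 11–58. Manuscript version dated September 24, 2001.

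H. Putnam (1963) "'Degree of Confirmation' and Inductive Logic", in *The Philosophy of Rudolf Carnap*, ed. P. A. Schilpp, La Salle: Open Court.

B. Skyrms (1996) "The Structure of Radical Probabilism", *Erkenntnis* 45: 285–297.

W. Spohn (1988) "Ordinal Conditional Functions: A Dynamic Theory of Epistemic States", in *Causation in Decision, Belief Change, and Statistics, II*, ed. W. L. Harper and B. Skyrms, Dordrecht: Kluwer.

R. T. Stewart and M. Nielsen (2019) "Another Approach to Consensus and Maximally Informed Opinions with Increasing Evidence", *Philosophy of Science* 86: 236–254.

C. G. Wagner (2002) "Probability Kinematics and Commutativity", *Philosophy of Science* 69: 266–278.

## 0.11 Appendix I: Amplifying the Traces of the Data

### 0.11.1 Weights

The two completeness theorems share a construction. Let $Z$ be a compact metric space and let $\varphi:\mathbb R\times Z\to(0,\infty)$ be continuous. An *input* is a datum together with some $z\in Z$. It moves the log odds of the datum from $t$ to $\varphi(t,z)$. For a continuous, successful rule, $Z$ is a single point. In section 0.8, $Z=D$ and $\varphi(t,z)=z$. A *history* is a finite sequence of inputs. The histories of a given length form a compact space.

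Suppose that $[n,1]$ has log odds $t$ at stage $n$. The input changes these log odds by the *weight*
$$\theta_n=\begin{cases}\varphi(t,z)-t&\text{if the datum is }[n,1],\\ -\varphi(-t,z)-t&\text{if the datum is }[n,0].\end{cases}$$
Let $S(t)$ be the set of possible values of this weight. Then $S(t)$ is compact, it varies continuously with $t$ in the Hausdorff metric, and $S(-t)=-S(t)$.

If $\nu$ is a probability measure on some of the coordinates, its *tilt* $\nu^\theta$ is the probability measure whose density with respect to $\nu$ is proportional to $\exp\sum_i\theta_ix(i)$. The sum is over the positions common to $\nu$ and $\theta$. By induction, the state after a history with weights $\theta$ is $\mu^\theta$.

For a set $A$ of positions, let $\|\theta\|_A=\sum_{i\in A}|\theta_i|$. The subscript is omitted when $A$ contains all positions of $\theta$. The largest and smallest values of $\exp\sum_i(\theta_i-\theta_i')x(i)$ have ratio $\exp\|\theta-\theta'\|$. Hence:

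(L) The odds of any proposition under $\mu^\theta$ and under $\mu^{\theta'}$ differ by a factor of at most $\exp\|\theta-\theta'\|$.

Let $\Omega_n=\omega\times\{0,1\}^n$. The weights of a history of length $n$, and the marginals on $\Omega_n$ of the states along it, depend on the prior only through its marginal $\mu_n$ on $\Omega_n$. They are jointly continuous in the history and in $\mu_n$, where measures carry the total variation metric and each $[i,1]$ has probability in $(0,1)$. So the prior can be built by successive extensions of $\mu_n$, without disturbing earlier weights. Call $\mu_n$ *positive* if it gives each point positive mass.

For the rest of this appendix, assume:

(B) $S(t)\subseteq(0,\infty)$ for some $t$.

By continuity and symmetry, there are $\gamma>0$ and an interval $J=[s_0,s_1]\subseteq(0,1)$, with $s_0<s_1$, having the following property. If the probability of $[n,1]$ at stage $n$ is in $J$, then $\theta_n\ge\gamma$ for every input. If it is in $1-J$, then $\theta_n\le-\gamma$ for every input. In particular, the *resolution*
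$$\delta=\inf\{|t-t'|: S(t)\cap S(t')=\emptyset\}$$
is finite.

### 0.11.2 Probes and Displays

Write $\nu(f)$ for the expectation of $f$ under $\nu$.

**Proposition 6 (foregone conclusion lemma)** *Let $\mu_n$ be positive, let $\nu$ be a finitely supported probability measure on $\Omega_n$, let $f:\Omega_n\to(0,1)$ have finite range, and let $0<\epsilon<1$. Then $\mu_n$ has a positive extension $\mu_{n'}$, with $n'>n$, such that the following holds for each history of length $n'$. Let $\theta$ be its first $n$ weights and let $P_k$ be its state at stage $k$.*

1. *$|P_{n'-1}([n'-1,1])-\nu^\theta(f)|\le\epsilon$.*
2. *If $G\subseteq\Omega_n$ is independent of $f$ under $\nu^\theta$, then $P_{n'}(G)\ge\nu^\theta(G)-\epsilon$, and*
$$P_k(G)\ge\min\{P_n(G),\nu^\theta(G)\}-\epsilon\qquad(n\le k\le n').$$

Proof: Choose $\eta>0$ so that $\eta\nu(w)/\mu_n(w)\le\epsilon/2$ for all $w\in\Omega_n$. Let $n'=n+m+2$, with $m$ to be chosen. Extend $\mu_n$ as follows.

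- Given $w\in\Omega_n$, let $x(n)=1$ with probability $\eta\nu(w)/\mu_n(w)$.
- Given $w$ and $x(n)=i$, let the next $m$ outcomes be independent, each equal to $1$ with probability $s_i$.
- Given all of these, let $x(n'-1)=1$ with probability $f(w)$.

Let $n<k<n'$. Given $x(n)$, the $m$ intermediate outcomes are independent of $w$, and tilting preserves this independence. So under $P_k$, the law of $w$ given $x(n)=1$ is exactly $\nu^\theta$. Its law given $x(n)=0$ is its law under $P_n$, reweighted by factors in $[1-\epsilon/2,1]$, which gives $G$ probability at least $P_n(G)-\epsilon/2$. This proves the displayed inequality for $k<n'$, with $\epsilon/2$ in place of $\epsilon$.

At each stage $k$ with $n<k\le n+m$, the probability of $[k,1]$ is an average of $s_0$ and $s_1$. So $\theta_k\geq\gamma$, whatever the input. The odds on $x(n)=1$ are therefore multiplied by
$$\frac{1+s_1(\exp\theta_k-1)}{1+s_0(\exp\theta_k-1)}\ \ge\ \frac{1+s_1(\exp\gamma-1)}{1+s_0(\exp\gamma-1)}\ >\ 1.$$
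By compactness, these odds have a positive lower bound at stage $n+1$, which does not depend on $m$. Hence $P_{n'-1}([n,1])\to1$ as $m\to\infty$, uniformly over histories.

Let $Q$ be the law under which $w$ is distributed as $\nu^\theta$ and the last outcome is $1$ with probability $f(w)$. It follows that the joint law of $w$ and the last outcome under $P_{n'-1}$ approaches $Q$ uniformly in total variation. This yields (1). Since $f$ is bounded away from $0$ and $1$, the two conditional laws of $w$ given the last outcome also approach those of $Q$ uniformly. By independence, both conditional laws of $Q$ give $G$ probability $\nu^\theta(G)$. The final update merely mixes the two conditional laws. So for large $m$, all the claims hold with $\epsilon/2$ in place of $\epsilon$.

Finally, mix the extension with a small multiple of the product of $\mu_n$ and the uniform measure on the new positions. The result is positive and still extends $\mu_n$. By continuity and compactness, a sufficiently small admixture changes each relevant state by less than $\epsilon/2$. ⊣

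**Definition 5** *Let $A$ and $C$ be finite sets of positions.*

1. *A probe on $A$ is a pair $(\pi,f)$, where $\pi$ is a probability measure on $\{0,1\}^A$ and $f:\{0,1\}^A\to(0,1)$. Its reading at $\theta$ is $\pi^\theta(f)$.*
2. *A display on $C$ is a finitely supported probability measure $\rho$ on $\omega\times\{0,1\}^C$.*

Suppose that a positive $\mu_n$ has been defined and that $A,C\subseteq\{0,\ldots,n-1\}$ are disjoint. To *run* the probe under the display with *tolerance* $\epsilon$ is to extend $\mu_n$ by proposition 6, taking $\nu$ to be the product of $\rho$, $\pi$, and the point mass at $0$ on the remaining positions. The position $n'-1$ is the *record* of the run.

Tilting preserves products. So when the record is about to be observed, the probability of a $1$ is within $\epsilon$ of the reading. Moreover, proposition 6.2 applies to every proposition $G$ about $y$ and the positions in $C$, with $\nu^\theta(G)=\rho^\theta(G)$.

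Only one kind of probe is needed. Let $A\neq\emptyset$, $u\in\{-1,1\}^A$, $r\in\mathbb R$, and $f_0,f_1\in(0,1)$. Let $x^1$ be the indicator of $\{i:u_i=1\}$ and let $x^0$ be its complement in $A$. Concentrate $\pi$ on these two points, with log odds $-r$ on $x^1$, and put $f(x^i)=f_i$. The reading of this *two-point probe* is
$$f_0+(f_1-f_0)\,\Lambda(u\cdot\theta-r),\qquad\text{where }\Lambda(t)=\frac1{1+\exp(-t)}.$$

### 0.11.3 Amplification and Decoding

**Definition 6** *Given $\mu_n$ and $j\le n$, a set $A\subseteq\{0,\ldots,n-1\}$ carries $j$ data with margin $M$ just in case $\|\theta-\theta'\|_A>M$ whenever $\theta,\theta'$ are the weights of histories of length $n$ that differ in at least one of their first $j$ data.*

This property persists when $\mu_n$ is extended. In the next two propositions, $\mu_n$ is positive, $1\le j\le n$, and the probes may be run under any display on positions outside $A$.

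**Proposition 7 (amplification lemma)** *Suppose that $A$ carries $j$ data with margin $\delta$, and let $M>0$. There is a finite list of probes on $A$ such that, if they are run in succession with sufficiently small tolerance, their records carry $j$ data with margin $M$.*

Proof: Let $X$ be the compact set of pairs of histories of length $n$ that differ in their first $j$ data. Fix a pair in $X$, with weights $\theta,\theta'$. By the definition of $\delta$, there are $t'<t$ such that $S(t)\cap S(t')=\emptyset$ and $t-t'<\|\theta-\theta'\|_A$. Choose $u$ with $u\cdot(\theta-\theta')=\|\theta-\theta'\|_A$, and then choose $r$ so that
$$u\cdot\theta'-r<t'<t<u\cdot\theta-r.$$
Let $F$ be the affine map taking $\Lambda(u\cdot\theta'-r)$ to $\Lambda(t')$ and $\Lambda(u\cdot\theta-r)$ to $\Lambda(t)$. Its slope is in $(0,1)$, and it moves the first point up and the second down. So $0<F(0)<F(1)<1$. The two-point probe with $f_i=F(i)$ has readings $\Lambda(t)$ at $\theta$ and $\Lambda(t')$ at $\theta'$.

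The compact sets $S(t)$ and $S(t')$ are a positive distance apart. By continuity, there are $\kappa>0$ and a neighborhood of the pair in $X$ with the following property. If this probe is run at any later point with tolerance at most $\kappa$, then any two histories extending a pair in the neighborhood have weights at the record that differ by at least $\kappa$.

Cover $X$ by finitely many such neighborhoods, and list the probe for each one more than $M/\kappa$ times, using that neighborhood's $\kappa$. ⊣

**Proposition 8 (decoding lemma)** *There is an $M_0>\delta$, depending only on $\varphi$, with the following property. Suppose that $A$ carries $j$ data with margin $M_0$. Let $O\subseteq\{0,\ldots,n-1\}$, let $g:\{0,1\}^j\to\omega\times\{0,1\}^O$, and let $\eta>0$. There is a finite list of probes on $A$ such that, if they are run in succession with sufficiently small tolerance and $R$ is the set of their records, then some display $\rho$ on $O\cup R$ satisfies*
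$$\rho^\theta\big((y,x|O)=g(\sigma)\big)\geq1-\eta$$
*for every history of the new length, where $\theta$ is its weight vector and $\sigma$ its first $j$ data.*

Proof: Use two-point probes with $f_1$ the midpoint of $J$ and $f_0=1-f_1$. Choose $N>0$ with $\exp(-N)\le(s_1-s_0)/4$, and require tolerance at most $(s_1-s_0)/4$. If $u\cdot\theta-r\ge N$, then the probability of a $1$ at the record lies in $J$, so the record's weight is at least $\gamma$. Likewise, if $u\cdot\theta-r\le-N$, then the record's weight is at most $-\gamma$. Put $M_0=\delta+2N+1$.

Let $T$ bound $\|\theta\|$ over all histories of length $n$. A *test* is a pair $(u,r)$ with $u\in\{-1,1\}^A$ and $r$ an integer in $[-T,T]$. Let $q$ be the number of tests. Run the probe for each test $m$ times, and let $R_{u,r}$ be the set of its $m$ records.

A *verdict* is a function $v$ from tests to $\{0,1\}$. It *fits* a history if $v(u,r)=1$ whenever $u\cdot\theta-r\geq N$, and $v(u,r)=0$ whenever $u\cdot\theta-r\le-N$. Suppose that two histories differ in their first $j$ data. Then $u\cdot\theta-u\cdot\theta'>2N+1$ for some $u$. So there is an integer $r$ with
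$$u\cdot\theta'+N\le r\le u\cdot\theta-N.$$
Then $(u,r)$ is a test, and no verdict fits both histories. Hence all histories fitted by $v$ have the same first $j$ data. Call this string $\sigma(v)$, choosing it arbitrarily if $v$ fits no history.

Define $\rho$ by choosing $v$ uniformly, setting $x(i)=v(u,r)$ for $i\in R_{u,r}$, and setting $(y,x|O)=g(\sigma(v))$. Fix a history. Tilting $\rho$ by the weights on $R$ alone leaves the values $v(u,r)$ independent, with log odds $\sum_{i\in R_{u,r}}\theta_i$ on the value $1$. So $v$ fails to fit the history with probability at most $q\exp(-\gamma m)$. The further tilt by the weights on $O$ multiplies any probability by at most $\exp T$. Since $q$ and $T$ do not depend on $m$, we may choose $m$ so that $q\exp(T-\gamma m)\le\eta$. ⊣

## 0.12 Appendix II: Completeness Proofs

To start the amplification, a single datum must leave a trace that exceeds the resolution. For a continuous, successful rule, it always does.

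**Proposition 9 (gap lemma)** *Let $Z$ be a single point. Then for each $t_0$, the two elements of $S(t_0)$ differ by more than $\delta$.*

Proof: Write $S(t)=\{l(t),h(t)\}$, where $l(t)=-\varphi(-t)-t$ and $h(t)=\varphi(t)-t$. By success, $l(t)<-t<h(t)$ for all $t$. Put $t_1=-h(t_0)$ and $t_2=-l(t_0)$. Then $t_1<t_0<t_2$, and we must show that $\delta<t_2-t_1$. Success at $t_1$ and $t_2$ gives
$$l(t_1)<h(t_0)<h(t_1),\qquad l(t_2)<l(t_0)<h(t_2).$$
If $S(t_0)$ is disjoint from $S(t_1)$ or from $S(t_2)$, we are done. Otherwise these inequalities force $l(t_1)=l(t_0)$ and $h(t_2)=h(t_0)$. Then
$$l(t_2)<l(t_1)<h(t_2)<h(t_1),$$
so $S(t_1)$ and $S(t_2)$ are disjoint. By continuity, they remain disjoint when $t_1$ is slightly increased. So again $\delta<t_2-t_1$. ⊣

**Proof of proposition 2** Choose $b$ with $\varphi(b)<b$. Then $l(b)<h(b)<0$, so $S(-b)\subseteq(0,\infty)$ and (B) holds. For a given stream $e$, write $G_j=[g(e|j)]$.

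The prior is built in rounds. At the start of round $j\geq0$, we have:

- (i) a positive $\mu_{n_j}$, with $n_j\geq j+2$;
- (ii) disjoint sets $A_j,R_j\subseteq\{j+1,\ldots,n_j-1\}$, where $A_j$ carries $j$ data with margin $M_0$;
- (iii) a display $\rho_j$ on $\{0,\ldots,j-1\}\cup R_j$ such that $\rho_j^\theta(G_j)\geq1-2^{-j}$ for every history.

Begin with $n_0=2$, any positive $\mu_2$, empty $A_0$ and $R_0$, and the display concentrated on the value of $g$ at the empty string.

In round $j$, let $W=A_j\cup\{j\}$. This set is disjoint from the positions of $\rho_j$. It carries $j+1$ data with margin $\delta$. For if two histories differ before position $j$, then (ii) applies. If they first differ at $j$, then they have the same state at stage $j$, and proposition 9 applies to their weights at $j$.

Run the probes of proposition 7 on $W$, obtaining a set $A_{j+1}$ of records that carries $j+1$ data with margin $M_0$. Then run the probes of proposition 8 on $A_{j+1}$, with $O=\{0,\ldots,j\}$, with $g$ restricted to strings of length $j+1$, and with $\eta=2^{-j-1}$. This yields $R_{j+1}$ and $\rho_{j+1}$. All runs in this round are made under the old display $\rho_j$, with tolerance at most $2^{-j}$ and small enough for the two propositions. Let $n_{j+1}$ be the length reached. Every new position is at least $n_j\geq j+2$, so (i)–(iii) hold for $j+1$.

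By Kolmogorov's extension theorem, the consistent measures $\mu_{n_j}$ determine a prior $\mu$, which is positive on all nonempty open sets.

By (iii) and proposition 6.2, each run in round $j$ ends with $P(G_j)\geq1-2\cdot2^{-j}$. So for $j\geq1$, each run in round $j$ begins with $P(G_{j-1}\cup G_j)\geq1-4\cdot2^{-j}$. The proposition $G_{j-1}\cup G_j$ concerns only coordinates of the display $\rho_j$. Another application of proposition 6.2 shows that its probability is at least $1-5\cdot2^{-j}$ at every stage of the run. ⊣

**Proof of proposition 3** Suppose (1). Let $\psi$ identify $(K,a)$, and apply proposition 2 with $g(\sigma)=(\psi(\sigma),\sigma)$. For $e\in K$ and large $j$, the proposition $[g(e|j)]$ entails $y=a(e)$. For every $e\in B$ and $j\geq i$, it entails $[e|i]$. So the implementation solves $(K,a)$ and remembers $B$. This proves (2), (4) and the final claim.

For (5), choose for each cell $C$ a string $\tau_C$ with $[\tau_C]\subseteq C$, and let $\psi$ identify the true cell on $K$. If $\tau_{\psi(\sigma)}$ is no longer than $\sigma$, let $g(\sigma)=(0,\tau)$, where $\tau$ extends $\tau_{\psi(\sigma)}$ to the length of $\sigma$. Otherwise let $g(\sigma)=(0,\sigma)$. For $e\in K$ and large $j$, the proposition $[g(e|j)]$ entails $\Theta(e)$. Apply proposition 2.

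Conversely, (2) implies (3), by taking $a(e)=e(0)$. Proposition 1 shows that (3) implies (1), taking $H_k=\{y=k\}$. It also shows that each of (4) and (5) implies (1), taking the two cells $[0,0]$ and $[0,1]$ and $K=B$. ⊣

**Proof of proposition 5.1** Here $S(t)=(D\cup-D)-t$, so (B) holds for $t<-\max D$. Let $t\in(0,2d)$ not be a difference of members of $D$. Since members of $D$ and of $-D$ are at least $2d$ apart, $S(0)\cap S(t)=\emptyset$. Hence $\delta<2d$.

Suppose that two histories differ in the datum at position $i\le j$. At stage $i+1$, the log odds of $[i,1]$ are at least $d$ in one and at most $-d$ in the other. By (L), their weights on $\{0,\ldots,i\}$ are at distance at least $2d$. So, for any prior, $\{0,\ldots,j\}$ carries $j+1$ data with margin $\delta$.

Let $\psi$ identify $(K,a)$. Repeat the construction for proposition 2 with $G_j=\{y=\psi(e|j)\}$, with $W=\{0,\ldots,j\}$, and with $O=\emptyset$ in each use of proposition 8. The display $\rho_j$ now occupies only the positions $R_j$, which are disjoint from $W$, so all the runs are legitimate. Propositions 6–8 hold uniformly over histories, including their strengths. So once more $P(G_{j-1}\cup G_j)\geq1-5\cdot2^{-j}$ throughout round $j$, and the problem is solved.

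For $D=[d,d']$, the differences fill the interval $[d-d',d'-d]$. So the condition in part 1 is $d'<3d$, which is the stated inequality on odds. ⊣

## 0.13 Appendix III: Restrictiveness Proofs

**Proof of proposition 1** The sets
$$F_{k,N}=\{e: P^e_n(H_k)\geq2/3\text{ for all }n\geq N\}$$
are closed and cover $B$. By the Baire category theorem, some $F_{k,N}$ includes some $[\sigma]$. Then $k(e)=k$ for all $e\in[\sigma]$.

Consider any state $P$ at stage $n$, and let $s=P([n,1])$. The two possible data move this probability to $c(s)\geq s$ and to $1-c(1-s)\le s$. The new probability of $H_k$ is an affine function of the new probability of $[n,1]$, and this function takes the value $P(H_k)$ at $s$. So at least one datum does not raise the probability of $H_k$.

Extend $\sigma$ by always choosing such a datum. Along the resulting stream, the probability of $H_k$ tends to $1$ without ever rising after $\sigma$. So it is already $1$ after $\sigma$. All states have the same null sets, so $H_k$ has probability $1$ in every state. Hence $k(e)=k$ for all $e$. ⊣

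**Proof of proposition 4** Suppose that $(\mu,c)$ projects $G^1$, and consider marginals on $B$. Let $e\in G^1$. Only finitely many streams agree with $e$ from a given position onward, so some finite variant of $e$ has positive prior probability. Also, $s^e_n=P^e_n([n,e(n)])$ tends to $1$.

Case 1: $c(s)\le s$ near $1$. Let $x$ be a finite variant of $0^\omega$ with positive probability, and let $e=1^\omega$. At each sufficiently late stage, the probability of $\{x\}$ is multiplied by $(1-c(s_n^e))/(1-s_n^e)\geq1$. So it is bounded away from $0$. But for large $n$ it is at most $1-s^e_n$, a contradiction.

Case 2: $c(s)\geq s$ near $1$. Let $x$ be a finite variant of $1^\omega$ with positive probability. Let $e$ be whichever of $1^\omega$ and $01^\omega$ differs from $x$ at position $0$. At each sufficiently late stage, the probability of $\{x\}$ is multiplied by $c(s^e_n)/s^e_n\geq1$. So $P^e_n([e|1])$ is bounded away from $1$, and $(\mu,c)$ does not remember $G^1$. ⊣

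**Proof of proposition 5.2** The set of differences of members of $D$ is closed and symmetric, so by hypothesis it includes $[-2d,2d]$. Suppose that some prior solves $(B,a)$, and let $e,e'$ differ only at position $n$. We choose strengths for both streams so that their weights agree everywhere except at $n$.

Use strength $d$ on both streams through position $n$. The weights then agree before $n$ and differ by $2d$ at $n$. Let $k>n$, and suppose that they agree at all other positions before $k$. By (L), the log odds $t,t'$ of $[k,1]$ in the two states satisfy $|t-t'|\le2d$. Choose strengths $z,z'\in D$ with $z-z'=t-t'$ if $e(k)=1$, and with $z-z'=t'-t$ if $e(k)=0$. Then the weights at $k$ agree as well.

By (L), the odds of each theory along the two streams remain within a factor $\exp(2d)$ of one another forever. So $a(e)=a(e')$. It follows that $a$ is unchanged by altering finitely many data.

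Now hold the strength fixed at $d$. The Baire category argument in the proof of proposition 1 shows that $a$ is constant on some $[\sigma]$. Every stream is a finite variant of a member of $[\sigma]$, so $a$ is constant. ⊣
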